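# ON THE STRONG FORM OF AN INEQUALITY OF KOLMOGOROV

Claude

*Autonomous unpublished manuscript*

ABSTRACT : Chandra and Ghosal (1997) bounded the tail of the supremum, over $k\ge n$, of sample means and U-statistics by an exponential moment of the $n$th term. We ask how far this can be strengthened to a bound on the exponential moment of the supremum itself. For independent and identically distributed variables with mean zero, we prove
$$E\cosh\big(t\sup_{k\ge n}\bar X_k\big)+E\cosh\big(t\inf_{k\ge n}\bar X_k\big)\le 2E\cosh(t\bar X_n),$$
with equality in the Brownian limit. For the function $\cosh x-1$, Doob's constant 4 therefore drops to 2, which is best possible. For U-statistics of degree $m$ of an infinite exchangeable sequence, centred at their limit, the best constant is shown to be $4-(\log m)^{-1+o(1)}$ as $m\to\infty$. The examples use only tosses of a fair coin.

*Key words and phrases* : Exchangeability; Hardy–Littlewood bound; maximal inequalities; reverse martingale; U-statistics.

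*AMS Subject Classification* : Primary 60E15, 60G42.

## 1. INTRODUCTION

Let $\bar X_k$ be the relative frequency of success in $k$ Bernoulli trials with parameter $p$. The inequality of Kolmogorov (1963), as sharpened by Young, Seaman and Marco (1987), reads
$$P\Big\{\sup_{k\ge n}|\bar X_k-p|\ge\varepsilon\Big\}\le2\exp(-2n\varepsilon^2).\tag{1.1}$$
Chandra and Ghosal (1997) carried it over to independent sub-Gaussian random variables (rvs). For U-statistics $U_k$ of an exchangeable sequence, with mean $\theta$, they deduced from the reverse martingale property that
$$P\Big\{\sup_{k\ge n}(U_k-\theta)\ge\varepsilon\Big\}\le\inf_{t\ge0}e^{-t\varepsilon}E\exp[t(U_n-\theta)].\tag{1.2}$$
For later tail bounds, see Giuliano Antonini, Kruglov and Volodin (2023) and Ramdas and Manole (2023).

At a single $\varepsilon$, (1.2) can be an equality, as it is for Bernoulli means with $p+\varepsilon=1$. We therefore look at all $\varepsilon$ together. Put $\psi(x)=\cosh x-1$ and $U_\infty=\lim U_k$. Let $K_m$ be the least constant such that
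$$E\psi\Big(t\sup_{k\ge n}|U_k-U_\infty|\Big)\le K_m\,E\psi\big(t(U_n-U_\infty)\big)\tag{1.3}$$
for all infinite exchangeable sequences, all square integrable symmetric kernels of degree $m$, all $n\ge m$ and all $t$.

Doob's $L^p$ inequalities, applied term by term, give $K_m\le4$. For general martingales the constant 4 is sharp, because the Hardy–Littlewood bound of Blackwell and Dubins (1963) is attained (Dubins and Gilat, 1978). We know of no smaller constant in the literature, even for means; see, for example, the mean square inequality for averages of Pozdnyakov and Steele (2013). We shall prove that
$$K_1=2,\qquad \frac{c}{\log m\,\log\log m}\le4-K_m\le\frac{C\log\log m}{\log m}\quad(m\ge3).\tag{1.4}$$
Here and below, $c$ and $C$ are positive absolute constants which may change from line to line. Thus the martingale argument loses a factor of exactly two for means. It loses something in every degree, but the loss vanishes logarithmically as the degree grows.

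The closest earlier result is that of Choi and Klass (1997), who obtained the factor 2 for convex functions of the maximal *partial sum* of independent centred rvs. Their theorem has no analogue for averages and general convex functions, since $\sup_k|\bar X_k|$ need not be integrable when $X_1$ is (Burkholder, 1962).

By de Finetti's theorem, it suffices to prove upper bounds on $K_m$ for independent and identically distributed (iid) rvs. Section 2 treats means. Sections 3 and 4 give the two bounds on $4-K_m$.

## 2. MAIN RESULTS

Let $\{X_i\}$ be iid with mean zero, $S_k=X_1+\dots+X_k$ and $\bar X_k=S_k/k$. The first step uses the formula for the mean idle time of a queue (see Kingman, 1962), whose proof we include.

THEOREM 2.1. *If $\varphi$ is convex and nondecreasing on $[0,\infty)$ with $\varphi(0)=0$, then*
$$E\varphi\Big(\sup_{k\ge n}\bar X_k\Big)\le\sum_{k\ge n}E\Big[\varphi\Big(\frac{S_k^+}{k}\Big)-\varphi\Big(\frac{S_k^+}{k+1}\Big)\Big].\tag{2.1}$$

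*Proof.* By the strong law, $M_k=\sup_{j\ge k}\bar X_j$ decreases to 0. Hence $\varphi(M_n)=\sum_{k\ge n}[\varphi(M_k)-\varphi(M_{k+1})]$.

Fix $k$, condition on $X_1,\dots,X_k$, and put $a=\bar X_k$. If $a\le0$, the $k$th term vanishes. If $a>0$, it equals $\varphi(a)-\varphi(a-\Delta)$, where $\Delta=(a-M_{k+1})^+\le a$. Put $T_j=S_{k+j}-S_k-aj$. Since $a-\bar X_{k+j}=-T_j/(k+j)$, we have
$$\Delta\le I/(k+1),\qquad I=\Big(\sup_{j\ge1}T_j\Big)^-.$$

The finite rvs $W=\sup_{j\ge0}T_j$ and $W'=\sup_{j\ge1}(T_j-T_1)$ have the same law, and $W-W'=T_1+I$. This difference is integrable because $I\le T_1^-$. Its mean is zero, by dominated convergence applied to $W\wedge L-W'\wedge L$ as $L\to\infty$. Thus $EI=a$. Jensen's inequality now gives $E\varphi(a-\Delta)\ge\varphi(ak/(k+1))$, and (2.1) follows. **Q.E.D.**

LEMMA 2.1. *If $E\cosh(t\bar X_k)<\infty$, then*
$$2E\cosh(t\bar X_{k+1})\le E\cosh(t\bar X_k)+E\cosh\big(tS_k/(k+1)\big).\tag{2.2}$$

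*Proof.* We need two elementary inequalities, in which $b>0$. The first is
$$b\tanh b\ge\log(2\cosh b-1).\tag{2.3}$$
The difference of the two sides tends to zero at $0$ and at $\infty$. Its derivative has the sign of
$$2b\cosh b-b-\sinh b\cosh b=\sum_{j\ge1}\frac{4j+2-4^j}{(2j+1)!}\,b^{2j+1}.$$
The first coefficient is positive and all the others are negative. So the difference first increases and then decreases, which proves (2.3).

The second is that, for suitable $\gamma_1,\gamma_2$ and $\beta\ge1$ depending on $b$,
$$xe^x\ge b\sinh b-\beta x+\gamma_1(\cosh x-\cosh b)+\gamma_2\sinh x\quad\text{for all real }x.\tag{2.4}$$
Choose the constants so that the even and odd parts of the difference both have a double zero at $b$. This gives
$$\beta=\frac{\sinh b\cosh b-b}{b\cosh b-\sinh b}=1+\frac{(\sinh b-b)(\cosh b+1)}{b\cosh b-\sinh b}\ge1.$$
The difference is a nontrivial combination of $e^{-x},1,x,e^x,xe^x$. By Rolle's theorem it has at most four real zeros, counted with multiplicity. The double zeros at $\pm b$ account for all four, so it never changes sign. It is positive for large $x$, and (2.4) follows.

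Now put $V=tX_1/(k+1)$, which we may assume nondegenerate. Write $\mu_\pm=Ee^{\pm V}$ as $we^{\pm a}$, where $w=\sqrt{\mu_+\mu_-}=\cosh b>1$. The rv $Z=V-a$ satisfies $Ee^{\pm Z}=w$ and $EZ=-a$. Taking $x=\pm Z$ in (2.4), we get
$$E(\pm Ze^{\pm Z})\ge b\sinh b\pm\beta a.$$
So, under the probability with density $e^{\pm V}/\mu_\pm$, the mean of $\pm V$ is at least $\pm a+b\tanh b\pm\beta a/w$. Jensen's inequality under this probability, together with (2.3), yields
$$Ee^{\pm t\bar X_k}=\big(Ee^{\pm(1+1/k)V}\big)^k\ge\mu_\pm^k\,e^{\pm a}(2w-1)e^{\pm\beta a/w}\ge\mu_\pm^{k+1}\Big(2-\frac1w\Big)\Big(1\pm\frac{\beta a}w\Big).$$
Also,
$$Ee^{\pm tS_k/(k+1)}=\mu_\pm^k\ge\mu_\pm^{k+1}(1\mp a)/w.$$
The two lower bounds add up to $\mu_\pm^{k+1}(2\pm\kappa a)$, where $\kappa=[(2-1/w)\beta-1]/w\ge0$. Sum over the two signs. Since $a(\mu_+^{k+1}-\mu_-^{k+1})\ge0$ and $\mu_+^{k+1}+\mu_-^{k+1}=2E\cosh(t\bar X_{k+1})$, we obtain (2.2). **Q.E.D.**

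THEOREM 2.2. *For iid rvs with mean zero, every $n\ge1$ and every real $t$,*
$$E\cosh\Big(t\sup_{k\ge n}\bar X_k\Big)+E\cosh\Big(t\inf_{k\ge n}\bar X_k\Big)\le2E\cosh(t\bar X_n).\tag{2.5}$$
*In particular, $K_1\le2$.*

*Proof.* Assume that the right hand side (RHS) is finite. Apply Theorem 2.1 with $\varphi(x)=\psi(tx)$ to $\{X_i\}$ and to $\{-X_i\}$, and add. By Lemma 2.1,
$$\begin{aligned}E\psi\big(t\sup_{k\ge n}\bar X_k\big)+E\psi\big(t\inf_{k\ge n}\bar X_k\big)&\le\sum_{k\ge n}E\big[\psi(t\bar X_k)-\psi(tS_k/(k+1))\big]\\&\le2\sum_{k\ge n}E\big[\psi(t\bar X_k)-\psi(t\bar X_{k+1})\big]\le2E\psi(t\bar X_n).\end{aligned}$$
This is (2.5). The first expression is at least $E\psi(t\sup_{k\ge n}|\bar X_k|)$, so $K_1\le2$. **Q.E.D.**

COROLLARY 2.1. *If in addition $Ee^{tX_1}\le e^{\alpha t^2}$ for all real $t$, then*
$$E\cosh\Big(t\sup_{k\ge n}|\bar X_k|\Big)\le2e^{\alpha t^2/n}-1.$$

For the centred Bernoulli rvs of (1.1), one may take $\alpha=1/8$.

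EXAMPLE 2.1. Let $X_1$ have variance one and a moment generating function that is finite near zero. Put $t=u\sqrt n$. The RHS of (2.5) tends to $2e^{u^2/2}$.

By Donsker's theorem and time inversion, $\sqrt n(\sup_{k\ge n}\bar X_k,-\inf_{k\ge n}\bar X_k)$ converges in law to $(B_1,B_2)$, the maxima of a Brownian motion and of its negative on $[0,1]$; compare Robbins, Siegmund and Wendel (1968). The indices $k\ge Ln$ are negligible for large $L$, since $nE\sup_{k\ge Ln}\bar X_k^2\le4/L$. Each $B_i$ is distributed as $|N|$, with $N$ standard normal. By Fatou's lemma, (2.5) *becomes an equality in the limit, for every $u$*.

By reflection, $P\{B_1\wedge B_2\ge x\}\le2P\{|N|\ge3x\}$. Therefore
$$E\cosh\big(u(B_1\vee B_2)\big)\ge2e^{u^2/2}-2e^{u^2/18}.$$
Letting $n\to\infty$ and then $u\to\infty$, we get $K_1\ge2$. Hence $K_1=2$, and no smaller constant works for all $n$ and $t$ even for a fair coin.

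Remark 2.1. If $X_1$ is symmetric, (2.5) gives $E\exp(t\sup_{k\ge n}\bar X_k)\le2E\exp(t\bar X_n)$. We do not know whether this one-sided inequality holds without symmetry.

## 3. The Case of U-Statistics

Let $\{Y_i\}$ be iid, and let $U_k$ be the U-statistic of $Y_1,\dots,Y_k$ for a square integrable symmetric kernel of degree $m$ and mean zero. Let $\mathcal F_k$ be generated by the symmetric functions of $Y_1,\dots,Y_k$ and by $Y_{k+1},Y_{k+2},\dots$. Then $U_k=E(U_n\mid\mathcal F_k)$ for $k\ge n\ge m$, and $U_k\to0$ a.s.

Near equality in Doob's inequality forces the supremum to be close to $2|U_n|$. Each small rise of the running maximum must then practically rule out a range of values of $U_n$. The next lemma limits the speed at which an event can be ruled out. Its entropy estimate (3.1) is known in greater generality (Cryan, Guo and Mousa, 2021).

LEMMA 3.1. *Let $A$ be an event determined by $U_n$ and let $p_k=P(A\mid\mathcal F_k)$. Let $0<\eta\le1/e$ and $G(p)=p/(p+\eta)$. Then, for $k>n$,*
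$$E\big(G(p_k)-G(p_{k-1})\mid\mathcal F_k\big)\le\frac{2\log(1/\eta)}{k-n}.$$

*Proof.* Put $r=k-n$ and fix the first $k$ observations up to their order. Let $\mathcal A$ be the family of $r$-subsets of $\{1,\dots,k\}$ whose removal leaves a sample for which $A$ occurs. Then $p=p_k=|\mathcal A|/\binom kr$, and we may assume $p>0$.

Let $z_ip$ be the value of $p_{k-1}$ when observation $i$ is placed last. The $z_i$ have average one, and a uniformly chosen $I\in\mathcal A$ contains $i$ with probability $rz_i/k$. By the inequalities of Jensen and Maclaurin,
$$\frac rk\sum_iz_i\log z_i\le\log\Big(\frac1{|\mathcal A|}\sum_{I\in\mathcal A}\prod_{i\in I}z_i\Big)\le\log\frac{\binom kr}{|\mathcal A|}=\log\frac1p.\tag{3.1}$$
Since $zp+\eta\ge(z+1)p\eta/(p+\eta)$ for $z\ge0$,
$$G(p)+G'(p)(z-1)p-G(zp)=\frac{\eta p^2(z-1)^2}{(p+\eta)^2(zp+\eta)}\le G(p)\frac{(z-1)^2}{z+1}.$$
By Taylor's formula, $(z-1)^2/(z+1)\le2(z\log z-z+1)$. Average over $z=z_i$ and use (3.1). The conditional expectation is then at most $2G(p)\log(1/p)/r$.

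Finally, $G(p)\log(1/p)\le\log(1/\eta)$. This is clear for $p\ge\eta$. For $p<\eta$, use $G(p)\le p/\eta$ and the fact that $p\log(1/p)$ increases on $(0,1/e)$. **Q.E.D.**

THEOREM 3.1. *For $n\ge m\ge3$,*
$$E\sup_{k\ge n}U_k^2\le\Big(4-\frac c{\log m\,\log\log m}\Big)EU_n^2.\tag{3.2}$$
*Moreover, $K_m\le4-c/(\log m\,\log\log m)$.*

*Proof.* For even $p\ge4$, Doob's constant $(p/(p-1))^p$ is at most $256/81<4$. So the bound on $K_m$ follows from (3.2) on expanding $\psi$ in powers.

To prove (3.2), let $EU_n^2=1$. Put $R=|U_n|$, $M_k=\sup_{i\ge k}|U_i|$ and $M=M_n$. Set $\gamma=10^{-3}$, and suppose that $EM^2\ge4-d$ with $0<d\le\gamma^3$. It is enough to show that
$$d\log(1/d)\ge c/\log m.\tag{3.3}$$

*Step 1: consequences of near equality.* For $0<y\le M$, let $\tau(y)$ be the largest $k\ge n$ with $|U_k|\ge y$. On $\{\tau(y)=i\}$ we have $E(R\mid\mathcal F_i)\ge y$. Hence
$$0\le E[R-y;\,M_k\ge y]\le s(y):=E[R-y;\,M\ge y].\tag{3.4}$$
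As $\int_0^\infty s=E(MR-M^2/2)$, we have the familiar identity $4-EM^2=E(M-2R)^2+4\int_0^\infty s$. Therefore
$$E(M-2R)^2\le d,\qquad\int_0^\infty s(y)\,dy\le d/4.\tag{3.5}$$

Integrating (3.4) gives $EM_k(2R-M_k)\le d/2$. Since $EM_k^2\le4$, it follows that $EM_k(M-M_k)\le2\sqrt d+d/2$. Also,
$$2|U_k|-M_k\le E\big(|2R-M|+M-M_k\mid\mathcal F_k\big).$$
Consequently
$$EM_k(2|U_k|-M_k)^+\le5\sqrt d,\qquad k\ge n.\tag{3.6}$$

*Step 2: the relevant times.* By Hoeffding (1948), $EU_k^2=\sum_{j=1}^m\delta_j/\binom kj$, where the $\delta_j\ge0$ do not depend on $k$. Since $\binom nj/\binom kj=\prod_{i=n+1}^k(1-j/i)$,
$$1-m(k-n)/n\le EU_k^2\le n/k.$$
Put $k_0=n+\lfloor\gamma n/m\rfloor$ and $k_1=\lceil n/\gamma\rceil$. Doob's inequality gives $E(M-M_{k_0})^2\le4E(U_n-U_{k_0})^2\le4\gamma$ and $EM_{k_1}^2\le4\gamma$.

Let $\nu$ be the measure $2y\,dy\,dP$ restricted to $\{M_{k_1}<y\le M_{k_0}\}$. Its total mass $EM_{k_0}^2-EM_{k_1}^2$ lies between 3 and 4. Further,
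$$\sum_{k_0<k\le k_1}\frac1{k-n}\le1+\log(m/\gamma^2).\tag{3.7}$$

*Step 3: an upper estimate.* Put $\eta=\sqrt{d/\gamma}\le\gamma$. For each $y$, set
$$y'=(1+3\eta)y,\qquad p_k=P\{2R<(1+2\eta)y\mid\mathcal F_k\}.$$
On $\{M_{k_1}<y\le M_{k_0}\}$, let $\sigma=\tau(y)$. Let $\zeta$ be the largest $k\in[k_0,\sigma]$ with $|U_k|\notin(3y/4,y')$, and $\zeta=k_0$ if there is none. Both are stopping times in reversed time.

If $\zeta<k\le\sigma$, then $M_k/(1+3\eta)<y\le M_k$ and $2|U_k|-M_k\ge M_k/4$. So (3.6) gives
$$\nu\{\zeta<k\le\sigma\}\le6\eta\,E\big[M_k^2;\ 2|U_k|-M_k\ge M_k/4\big]\le120\,\eta\sqrt d.$$
Summing Lemma 3.1 over $\zeta<k\le\sigma$ and using (3.7), we obtain
$$\int\big[G(p_\sigma)-G(p_\zeta)\big]\,d\nu\le C\,d\log(1/d)\log m.\tag{3.8}$$

*Step 4: $G(p_\sigma)$ is not small.* Put $e_1=E(R\mid\mathcal F_\sigma)/y-1\ge0$. By (3.5), $\int e_1\,d\nu\le d/2$. The conditional maximal inequality gives
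$$P\{M<(1+\eta)y\mid\mathcal F_\sigma\}\ge1-\frac{1+e_1}{1+\eta}\ge\frac\eta2-e_1.$$
Thus $p_\sigma\ge\eta/2-e_1-e_2$, where
$$e_2=P\{M<(1+\eta)y,\ 2R\ge(1+2\eta)y\mid\mathcal F_\sigma\}.$$
On the event defining $e_2$, we have $M/(1+\eta)<y\le M$ and $2R-M\ge\eta M/2$. Hence
$$\int e_2\,d\nu\le2\eta\,E\big[M^2;\ 2R-M\ge\eta M/2\big]\le8d/\eta.$$
The function $G$ is increasing, has Lipschitz constant $1/\eta$, and satisfies $G(\eta/2)=1/3$. It follows that $\int G(p_\sigma)\,d\nu\ge1-9\gamma$.

*Step 5: $G(p_\zeta)$ is small.* There are three cases.

(a) $|U_\zeta|\ge y'$. As $G(p)\le p/\eta$, this case contributes at most
$$\eta^{-1}\nu\{2R/(1+2\eta)<y\le M/(1+3\eta)\}.$$
The range of $y$ is empty unless $M-2R\ge\eta M/2$, and its length is then at most $M-2R$. The integral of $2y$ over it is therefore at most $4(M-2R)^2/\eta$. So the contribution is at most $4d/\eta^2=4\gamma$.

(b) $|U_\zeta|\le3y/4$. Everywhere on $\{M_{k_1}<y\le M_{k_0}\}$,
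$$|U_\zeta|-y\le3\eta y+(|U_\zeta|-y')^+-\tfrac y4\,1\{|U_\zeta|\le3y/4\}.$$
By optional stopping, the left side has nonnegative expectation over this event. The expectation of $(|U_\zeta|-y')^+$ is at most $s(y')$, because $\zeta=\tau(y')$ when it is positive. Integrating in $y$ shows that case (b) has $\nu$-measure at most $48\eta+2d$.

(c) In the remaining case $y\le M_{k_0}<y'$, and this has $\nu$-measure at most $24\eta$.

Since $G\le1$, we conclude that $\int G(p_\zeta)\,d\nu\le77\gamma$. The left side of (3.8) thus exceeds $1/2$, which proves (3.3). **Q.E.D.**

## 4. The Case of Coin Tossing

We now imitate the extremal martingale of Dubins and Gilat (1978) by U-statistics of fair coin tosses $Y_i\in\{0,1\}$. Write $S_k=Y_1+\dots+Y_k$. The kernel will depend on the digits of $S_m$ in a large base. As $k$ decreases to $m$, the sum $S_k$ reveals these digits one after another. The use of widely separated scales to simulate a martingale is borrowed from Bourgain (1983).

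Let $q$ be a large integer, and put
$$\lambda=1/q,\qquad\delta=q^{-2},\qquad J=q^2,\qquad B=q^{10}.$$
Divide $(0,1]$ into the intervals $I_j=((1-\lambda)^j,(1-\lambda)^{j-1}]$, $1\le j\le J$, and $I_{J+1}=(0,(1-\lambda)^J]$. Let $a(\cdot)$ take the value $a_j\ge0$ on $I_j$, and define
$$H(v)=\frac1v\int_0^va,\qquad g_j=H\big((1-\lambda)^{j-1}\big).$$
Thus $g_j=\lambda a_j+(1-\lambda)g_{j+1}$ and $g_{J+1}=a_{J+1}$. We assume that
$$0<g_1\le g_2\le\dots\le g_{J+1}\le e^qg_1.\tag{4.1}$$
Then $a_j\le g_j$, and $H$ is nonincreasing.

LEMMA 4.1. *Under (4.1), for every $m\ge8B^{2J+1}$ there is a symmetric kernel of degree $m$ with the following properties. The law of $U_m$ has density $1+O(\delta)$ with respect to the law of $a(\cdot)$ under Lebesgue measure, and*
$$P\Big\{\sup_{k\ge m}U_k\ge(1-C\delta)H(v)\Big\}\ge(1-C\delta)v,\qquad0<v\le1.\tag{4.2}$$

*Proof.* Put $b_j=B^{J+1-j}$. For an integer $x$ and $j\le J$, let $\xi_j(x)=1$ if the remainder of $x$ modulo $b_j$ is less than $b_j/q$, and $\xi_j(x)=0$ otherwise. The $\xi_j$ depend on different digits in base $B$. For $x$ uniform modulo $b_1$, they are therefore independent with mean $\lambda$. Define
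$$f_{J+1}=a_{J+1},\qquad f_j=\xi_ja_j+(1-\xi_j)f_{j+1}.$$
Then $f_j$ has period $b_j$ and average $g_j$, and $0\le f_j\le g_{J+1}$. We take the kernel $f_1(y_1+\dots+y_m)$, so that $U_k=E(f_1(S_m)\mid\mathcal F_k)$. Three facts will be used.

(i) Let $\pi$ be a unimodal law on the integers with largest atom $\pi^*$. Let $f\ge0$, and let $\bar f$ be obtained by averaging $f$ over consecutive blocks of length $b$. Then
$$\Big|\sum\pi f-\sum\pi\bar f\Big|\le2b\pi^*\sup\bar f.$$
Indeed, on each block both sums lie between $b\bar f\min\pi$ and $b\bar f\max\pi$, and the oscillations of $\pi$ add up to at most $2\pi^*$. In particular, $S_m$ falls in a set of period $b_1$ with probability $1+O(B^{-1/2})$ times the density of that set. This proves the assertion about $U_m$.

(ii) Let $m<k\le2m$ and $S_k/k\in[1/4,3/4]$. Given $\mathcal F_k$, the law of $S_m$ is hypergeometric with mean $c_k=mS_k/k$. It is unimodal, and by Stirling's formula its largest atom is at most $C/\sqrt{k-m}$. The inequality of Hoeffding (1963) for sampling without replacement gives
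$$P\big\{|S_m-c_k|>q\sqrt{k-m}\mid\mathcal F_k\big\}\le2e^{-2q^2}.$$

(iii) The laws in (ii) for two consecutive values of $S_k$ have a monotone likelihood ratio, and they can be coupled so that the second rv exceeds the first by 0 or 1. Their total variation distance thus equals the largest difference of their distribution functions, and is at most $C/\sqrt{k-m}$. So the conditional probability of any event determined by $S_m$ changes by at most this amount from $\mathcal F_{k+1}$ to $\mathcal F_k$.

As $H$ is constant on $I_{J+1}$, it suffices to prove (4.2) for $v=(1-\lambda)^j/(1-u)$, where $1\le j\le J$ and $0\le u\le\lambda$. In that case
$$H(v)=ua_j+(1-u)g_{j+1}\ge g_{j+1}/2.\tag{4.3}$$

Put $r_j=Bb_j^2$, $k_j=m+r_j$ and $N_j=\{x:\xi_1(x)=\dots=\xi_{j-1}(x)=0\}$. Let $D_j\in\mathcal F_{k_j}$ be the event that $|S_{k_j}-k_j/2|\le m/8$ and that all integers within $q\sqrt{r_j}$ of $c_{k_j}$ belong to $N_j$. We claim that
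$$P(D_j)\ge(1-C\delta)(1-\lambda)^{j-1}.\tag{4.4}$$
The set $N_j$ has density $(1-\lambda)^{j-1}\ge e^{-2q}$. For $j\ge2$ it is a union of blocks of length $b_{j-1}/q$. The points within $2q\sqrt{r_j}$ of the ends form a fraction $O(q^2B^{-1/2})$ of each block. If $S_m$ is any other point of $N_j$, then $D_j$ occurs, outside an event of probability at most $2e^{-2q^2}+Ce^{-cm}$. So (4.4) follows from (i).

Now condition on $\mathcal F_{k_j}$ and suppose that $D_j$ occurs. Since $r_j\le m/8$, (ii) and (iii) apply throughout $k_{j+1}\le k\le k_j$. In this range let $p_k=P\{\xi_j(S_m)=1\mid\mathcal F_k\}$. By (i), $p_{k_j}\le\lambda+C\delta$. By (iii), the steps of $p_k$ are at most $CB^{-1/2}\le\delta$.

If $p_{k_{j+1}}>\delta$, then by (ii) some point of $\{\xi_j=1\}$ lies within $q\sqrt{r_{j+1}}$ of $c_{k_{j+1}}$. The points of $\{\xi_j=0\}$ within $2q\sqrt{r_{j+1}}$ of $\{\xi_j=1\}$ form a set of period $b_j$ and density at most $4qB^{-1/2}$. Hence, by (i) and (ii),
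$$P\{\xi_j(S_m)=0,\ p_{k_{j+1}}>\delta\}\le C\delta.\tag{4.5}$$

Let $A$ be the event that $p_k\le u+\delta$ for some $k\in[k_{j+1},k_j]$, and let $\sigma$ be the largest such $k$. If $p_{k_j}\le u+\delta$, then $A$ is certain. Otherwise $p_\sigma\ge u$ on $A$, and optional stopping and (4.5) give
$$1-p_{k_j}\le(1-u)P(A)+C\delta.$$
In both cases,
$$P(A)\ge(1-C\delta)(1-\lambda)/(1-u).\tag{4.6}$$

On each block of length $b_{j+1}$, the average of $f_j$ is $a_j$ if $\xi_j=1$ and $g_{j+1}$ if $\xi_j=0$. By (i) and (4.3), on $A$,
$$E(f_j(S_m)\mid\mathcal F_\sigma)\ge p_\sigma a_j+(1-p_\sigma)g_{j+1}-C\delta g_{j+1}\ge(1-C\delta)H(v).$$
Finally, $f_1=f_j$ on $N_j$, and $P\{S_m\notin N_j\}\le2e^{-2q^2}$ under our conditioning. By Markov's inequality, $P\{S_m\notin N_j\mid\mathcal F_\sigma\}\le e^{-q^2}$ on $A$, outside an event of probability at most $2e^{-q^2}$. Replacing $f_j$ by $f_1$ then costs at most $e^{-q^2}g_{J+1}\le\delta H(v)$, by (4.1). Together with (4.4) and (4.6), this proves (4.2). **Q.E.D.**

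The weights in the next proof are of the kind used for finite sections of Hardy's inequality (see Wilf, 1970).

THEOREM 4.1. *For every $m\ge3$ there is a nonconstant kernel of degree $m$ of fair coin tosses, with mean $\theta$, such that*
$$E\sup_{k\ge m}(U_k-\theta)^2\ge\Big(4-\frac{C\log\log m}{\log m}\Big)\operatorname{Var}U_m.$$
*Consequently $K_m\ge4-C\log\log m/\log m$.*

*Proof.* By enlarging $C$, we may assume that $m$ is large. Let $q$ be the largest integer with $8B^{2J+1}\le m$. Then $\delta\le C\log\log m/\log m$. Put $\rho=(1-\lambda)^{-1/2}$ and
$$w_j=2q+\min(j-1,\,J+1-j),\qquad g_j=\rho^{j-1}w_j,\qquad1\le j\le J+1.$$
Since $|w_{j+1}/w_j-1|\le\lambda/2$, we have $1\le g_{j+1}/g_j\le\rho^2$. Also $g_{J+1}/g_1=\rho^J\le e^q$. So (4.1) holds, and the corresponding values $a_j=g_j-(q-1)(g_{j+1}-g_j)$ are nonnegative.

For $j\le J$,
$$g_{j+1}-g_j=\rho^{j-1}[(\rho-1)w_j+O(1)],\qquad2(q-1)(\rho-1)=1+O(\lambda),\qquad w_j=O(q^2).$$
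Hence both $g_{j+1}-g_j$ and $g_j-2a_j$ are $O(q\rho^{j-1})$. It follows that $|H-2a|\le Cq\rho^{j-1}$ on $I_j$, and the same is true for $j=J+1$. The length of $I_j$ is $\lambda\rho^{-2(j-1)}$ for $j\le J$ and $\rho^{-2J}$ for $j=J+1$. Therefore
$$\int_0^1(H-2a)^2\le Cq^3,\qquad\int_0^1H^2\ge\lambda\sum_{j\le J}w_j^2\ge cq^5,\qquad\int_0^1H\le Cq.$$
As $(vH)'=a$, integration by parts gives
$$4\int_0^1a^2-\int_0^1H^2=\int_0^1(H-2a)^2+2g_1^2.$$
Thus $\int H^2\ge(4-C\delta)\int a^2$.

For the kernel of Lemma 4.1, we have $\theta\le Cq$ and $\operatorname{Var}U_m\le(1+C\delta)\int a^2$. By (4.2) and the inequality $((x-\theta)^+)^2\ge x^2-2\theta x$ for $x\ge0$,
$$E\sup_{k\ge m}(U_k-\theta)^2\ge(1-C\delta)\int H^2-2\theta\int H\ge(1-C\delta)\int H^2\ge(4-C\delta)\operatorname{Var}U_m.$$
The kernel is bounded, so the bound on $K_m$ follows on letting $t\to0$ in (1.3). **Q.E.D.**

This completes the proof of (1.4). The construction also shows how far the tail bound (1.2) can be improved. Let $F$ be a law with bounded support and nonincreasing quantile function $Q$, and put $H_F(v)=v^{-1}\int_0^vQ$. By Blackwell and Dubins (1963), the supremum of any martingale whose last term has law $F$ exceeds $x$ with probability at most the length of $\{v\in(0,1):H_F(v)>x\}$.

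COROLLARY 4.1. *For every such $F$ there are kernels of fair coin tosses, one of each degree $m$, such that $U_m$ converges in law to $F$ and, for every $x$,*
$$\liminf_{m\to\infty}P\Big\{\sup_{k\ge m}U_k>x\Big\}\ge\big|\{v\in(0,1):H_F(v)>x\}\big|.$$

*Proof.* After adding a constant, assume $Q\ge1$. Choose $q$ as in Theorem 4.1, and let $a_j$ be the average of $Q$ over $I_j$. Then (4.1) holds for large $q$. The mesh of the partition tends to zero, so $a\to Q$ in $L^1$ and $H\to H_F$ pointwise. Now apply Lemma 4.1. **Q.E.D.**

Remark 4.1. The two bounds on $4-K_m$ in (1.4) differ by a factor of order $(\log\log m)^2$. We have not determined the exact order, nor the value of $K_m$ for any $m\ge2$.
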